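# Fair Exploration Without Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baek and Farias proposed dividing the cost of exploration among groups by Nash bargaining. Their policies need a planner who chooses every action and sees every reward. We remove the planner. Each group acts privately and may invent the data it reports, and there are no payments. For grouped linear contextual bandits, we determine which divisions of logarithmic regret remain possible. If the horizon is known, we characterize exactly the allocations that a mediator can enforce, and the Nash solution is not always among them. If the horizon is open-ended, we prove a folk theorem: an efficient allocation is enforceable if and only if no group would rather learn alone. Public messages suffice. In particular, the Nash solution is then an equilibrium, with the same regret constants as under a planner.

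*Key words:* bandits; fairness; exploration; Nash bargaining solution; folk theorem; data fabrication

## 1. Introduction

A group that explores pays for information that all groups can use. Baek and Farias (2021) showed that minimizing total regret can leave the worst-off group with no gain from joint learning, and they derived the Nash bargaining solution as a remedy. That solution may ask a group to explore more than it needs, in return for what others learn. This paper asks whether a group will keep such a bargain when nobody can see what it does. Two settings motivate the question.

**Multi-Site Trials:** Hospitals serving different populations agree to share the testing of uncertain treatments. Each would like to spare its own patients. A hospital could treat half of its quota and simulate the remaining outcomes from those it observed.

**Advertising Consortia:** Advertisers pool the results of their experiments. Each controls its own campaigns and logs, so a reported experiment need not have been run.

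### 1.1. Bandits, Groups and Enforcement

We make each group in the grouped bandit a player. Its payoff is the utility gain of Baek and Farias: the reduction in its coefficient of $\log T$ regret relative to learning alone. It may use any strategy that keeps its own regret sub-polynomial at every parameter. A division of regret is *enforceable* if it results from strategies that no group can improve upon at a set of parameters of positive measure.

The difficulty is that a modest amount of forgery is hard to detect. Real samples can be padded with a constant fraction of simulated ones, and a single test that rarely accuses the honest will rarely catch this.

### 1.2. Contributions

- *Enforceable Allocations:* With a known horizon, an allocation is enforceable exactly when no group can cheaply replace the evidence it was assigned to collect (Theorem 1). For $K$-armed bandits this is one explicit inequality per group.
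- *Deadlines Can Defeat the Nash Solution:* There is an open set of instances on which no known-horizon equilibrium is proportionally fair, even with a mediator and lotteries (Corollary 3).
- *Price of Enforcement:* For $K$-armed bandits, a serial sharing rule is enforceable with a known horizon. Its total regret is at most twice the optimum for any number of groups (Proposition 4).
- *A Folk Theorem:* With an open-ended horizon, every efficient and individually rational allocation is enforceable without a mediator (Theorem 5). This includes the Nash solution.

### 1.3. Simple Instance

**Example 1.** Five arms have means $(0,0,0,7,9)$. For $j=1,2,3$, group $A_j$ has arms $\{j,4\}$. Group $B$ has all five arms, and group $C$ has arms $\{4,5\}$.

We measure pulls and regret in units of $\log T$. Alone, $B$ would incur regret $2/9$ on each of arms 1–3 and regret $1$ on arm 4, for a total of $5/3$. Under the Nash solution, $B$ learns about arm 4 from the other groups. In return it pulls each of arms 1–3 at the rate $2/49$ that the groups $A_j$ need. Its regret is $54/49<5/3$, so it accepts.

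If $B$ knows the horizon, it can do better. It forges a small fraction $t$ of its samples, which saves $54t/49$. It then protects itself against retaliation by doing a fraction $t$ of its own exploration of arm 4, which costs $t$. We show that no mechanism can prevent this. We also show that $B$ cannot profit by doing it indefinitely.

### 1.4. Related Literature

The model and the fairness criterion are those of Baek and Farias (2021). Blanchard and Goyal (2025) study a min-max criterion in finite time. Both assume that groups comply. The regret lower bounds come from Lai and Robbins (1985), Graves and Lai (1997) and Hao et al. (2020).

Bolton and Harris (1999) and Jung et al. (2020) study free-riding on exploration. Hörner et al. (2022) construct equilibria that overcome it when actions and outcomes are public. Heidhues et al. (2015) allow private payoffs, but actions remain public. Closest to us, Barnea et al. (2026) sustain collaboration in a finite-horizon Bayesian bandit by withholding information. Their equilibria are exact and can be made subgame perfect, but they assume that actions and rewards are verifiable. Chen et al. (2023) allow fabrication in one-shot normal mean estimation and come within a factor of two of the optimal social cost. To our knowledge, exact regret constants with hidden actions and forged rewards have not been obtained before.

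We borrow several ideas. Chen et al. (2023) check a report against the other agents' data and use a Gaussian prior to handle every forging strategy at once. Review at iterated-logarithm thresholds is due to Radner (1981) and Rubinstein and Yaari (1983), and punishment on rare tail events to Mirrlees (1999). Our secret audits resemble those of Rahman (2012). The forgery in our impossibility result is a form of sample amplification (Axelrod et al. 2020). Estimating a limit of continuous functions follows Le Cam and Schwartz (1960). The serial rule is due to Littlechild and Owen (1973) and Moulin (1994).

### 1.5. Roadmap of Paper

Section 2 defines the game. Section 3 treats a known horizon and Section 4 an open-ended one. Section 5 discusses the scope of the results. The appendices contain all deferred proofs.

## 2. The Enforcement Framework for Bandits

### 2.1. Grouped Bandit Model

There is a finite set $\mathcal G$ of at least two groups, and a finite set of contexts. Each context belongs to one group; a shared context is represented by copies. Context $m$ has a finite arm set $\mathcal A(m)\subset\mathbb R^d$. In each period one context is drawn independently from a fixed distribution with full support. Arm $a$ yields a reward distributed as $\mathrm{Normal}(\langle a,\theta\rangle,1)$, where $\theta\in\mathbb R^d$ is unknown.

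Let $I$ be the set of *pairs* $i=(m,a)$ with $a\in\mathcal A(m)$, and let $I^g$ be those of group $g$. We write $x_i=a$, and $\Delta_i(\theta)$ for the gap of $a$ in context $m$. Let $\Theta$ be the open set of full measure on which every context has a unique optimal arm. If pair $i$ is pulled $N_i(T)$ times in $T$ periods, the regret of $g$ is
$$R^g_T=\sum_{i\in I^g}\Delta_i(\theta)\,\mathbb E_\theta N_i(T).$$

We assume throughout that no direction can be measured by only one group.

**Assumption (Coverage).** For every $g$, the vectors $\{x_i:i\notin I^g\}$ span $\mathbb R^d$.

Coverage always holds in the linear contextual model of Baek and Farias, where each $\mathcal A(m)$ spans $\mathbb R^d$. The *grouped $K$-armed bandit* is the case in which each group has one context and the arms are coordinate vectors. There, coverage means that each arm is available to at least two groups.

### 2.2. Background: Allocations and the Nash Solution

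Fix $\theta\in\Theta$. An *allocation* is a vector $q\in\mathbb R_+^I$ that vanishes on optimal pairs. It represents $q_i\log T$ pulls of each suboptimal pair. Let $q^g$ be its restriction to $I^g$. Its cost to $g$, and its evidence against the parameter $\theta+v$, are
$$c^g(q)=\sum_{i\in I^g}\Delta_iq_i,\qquad \mathrm{KL}(q,v)=\frac12\sum_iq_i\langle x_i,v\rangle^2 .$$

Let $D$ be the set of $v$ that are orthogonal to every optimal arm and satisfy $\langle x_i,v\rangle\ge\Delta_i$ for some suboptimal pair $i$. Define $D^g$ in the same way using only the pairs in $I^g$.

An allocation is *sufficient* if $\mathrm{KL}(q,v)\ge1$ for all $v\in D$. The Graves–Lai bound says that if regret is sub-polynomial at every parameter, then every finite limit point of the suboptimal pull rates $\mathbb E_\theta N_i(T)/\log T$ is sufficient. (This also follows from Lemma 9 with all groups merged.) The regret constant of a group on its own is
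$$C^g=\min\{c^g(p):\ \mathrm{KL}(p^g,v)\ge1\ \text{ for all }v\in D^g\}.$$

A sufficient allocation is *individually rational* if $c^g(q)\le C^g$ for all $g$. It is *efficient* if no sufficient allocation lowers one group's cost without raising another's. The Nash solution maximizes $\prod_g(C^g-c^g(q))$ over individually rational allocations. This is the program of Baek and Farias, written in terms of alternatives and with optimal arms treated as free.

A *rule* assigns a sufficient allocation $q(\theta)$ to each $\theta\in\Theta$. We require it to be a pointwise limit on $\Theta$ of continuous maps on $\mathbb R^d$. This excludes no limiting allocation of any policy, since $\min\{1,T\Delta_i(\theta)\}\,\mathbb E_\theta N_i(T)/\log T$ is continuous in $\theta$. Every semialgebraic map meets the requirement, because its preimages of open sets are $F_\sigma$ (Kechris 1995, Theorem 24.10).

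### 2.3. The Exploration Game

When a context arrives, only its group sees it, chooses the arm and observes the reward. Between periods the groups may send arbitrary messages. We consider two versions of the game.

- **Known horizon.** Strategies and deviations are sequences indexed by $T$. There may be a disinterested mediator, who exchanges private messages with the groups and observes nothing else.
- **Open-ended horizon.** Strategies and deviations do not depend on $T$. There is no mediator, and messages are public.

A strategy profile $\sigma$ is *consistent for $g$* if $R^g_T=o(T^b)$ for all $b>0$ and all $\theta\in\mathbb R^d$. It is *consistent* if this holds for every group. Let
$$r^g(\sigma,\theta)=\limsup_{T\to\infty}R^g_T/\log T,$$
so that $C^g-r^g$ is the utility gain of Baek and Farias.

**Definition.** A consistent profile $\sigma$ is an *equilibrium* if, for every group $g$ and every profile $\sigma'$ that changes only $g$'s strategy and is consistent for $g$,
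$$r^g(\sigma',\theta)\ge r^g(\sigma,\theta)\quad\text{for almost every }\theta .$$
A consistent profile *implements* a rule $q$ if $N_i(T)/\log T\to q_i(\theta)$ in $L^1$ for every $\theta\in\Theta$ and every suboptimal $i$. A rule is *enforceable* if some equilibrium implements it.

Both qualifications in the definition exclude lucky guesses. Consistency excludes always playing one arm. The null set excludes forging data from a guessed parameter that happens to be exactly right, as in superefficient estimation.

## 3. Fairness–Enforcement Trade-off

In this section the horizon is known.

### 3.1. Enforceable Rules

Define the *replacement cost* of group $g$ under allocation $q$ by
$$\Gamma^g(q)=\min\big\{c^g(p):\ \mathrm{KL}(p^g,v)\ge\min\{1,\mathrm{KL}(q^g,v)\}\ \text{ for all }v\in D^g\big\}.\tag{1}$$
Against each alternative, the group must either match the evidence in its assignment or rule the alternative out alone. Clearly $\Gamma^g(q)\le\min\{C^g,c^g(q)\}$.

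**Theorem 1.** *With a known horizon, a rule $q$ is enforceable if and only if $c^g(q(\theta))\le\Gamma^g(q(\theta))$ for every group $g$ and almost every $\theta$.*

*Proof Sketch.* Against an alternative $v$, an honest group collects evidence $\mathrm{KL}(q^g,v)$. Consistency forces the mechanism to supply the remaining $(1-\mathrm{KL}(q^g,v))^+$. A group that forges plausible data receives the same supplement, so it can lower its cost toward $\Gamma^g$.

Conversely, a mediator can supply exactly this supplement against every alternative at once. It occasionally has the other groups measure the parameter accurately. It then confirms a possibly wrong estimate to $g$ with a probability that an honest group can just afford. The full proof is in Appendix B.

For $K$-armed bandits the condition has a closed form. Fix a group, let $a$ range over its suboptimal arms, and let $J_a=2/\Delta_a^2$ be the rate at which it would pull $a$ alone.

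**Proposition 2.** *In a grouped $K$-armed bandit, $c^g(q)\le\Gamma^g(q)$ if and only if*
$$\sum_{a:\,q^g_a>J_a}\Delta_aq^g_a\ \le\ \sum_{a:\,q^g_a<J_a}\Delta_a(J_a-q^g_a).\tag{2}$$

Individual rationality is the same inequality with $q^g_a-J_a$ in place of $q^g_a$ on the left. Enforcement thus counts the whole cost of an over-explored arm, rather than only the excess.

*Proof.* Drop the superscript, and let $X=\{a:q_a>J_a\}$ and $U=\{a:q_a<J_a\}$.

Suppose (2) holds and $p$ is feasible in (1). Taking $v=\Delta_ae_a$ gives $p_a\ge\min\{J_a,q_a\}$. If $p\ge q$ on $X$, then $c(p)\ge c(q)$. Otherwise let $t=\max_{b\in X}(1-p_b/q_b)>0$, attained at $b$. For $a\in U$, take $v=\Delta_ae_a+se_b$, with $s$ chosen so that $\mathrm{KL}(q,v)=1$. Feasibility gives $p_a/J_a+(1-t)(1-q_a/J_a)\ge1$, that is, $p_a\ge q_a+t(J_a-q_a)$. Hence
$$c(p)-c(q)\ge t\Big[\sum_{a\in U}\Delta_a(J_a-q_a)-\sum_{a\in X}\Delta_aq_a\Big]\ge0 .$$

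Suppose (2) fails. Let $p=(1-t)q$ on $X$ and $p=(1-t)q+tJ$ elsewhere, with $t>0$ so small that $p\ge J$ on $X$. Then $c(p)<c(q)$. Take $v\in D^g$ with $v_a\ge\Delta_a$. If $a\in X$, then $\mathrm{KL}(p,v)\ge1$. Otherwise $\mathrm{KL}(p,v)\ge(1-t)\mathrm{KL}(q,v)+t$. So $p$ is feasible in (1). ∎

### 3.2. Unenforceability of the Nash Solution

**Corollary 3.** *In Example 1 there is a neighborhood of $(0,0,0,7,9)$ in which every known-horizon equilibrium falls short of the maximum Nash welfare at almost every parameter.*

The corollary does not assume that the equilibrium implements a rule, so it also excludes lotteries over allocations. The proof is in Appendix B.3.

### 3.3. Price of Enforcement

A fair division remains available in the $K$-armed model. An allocation there is sufficient exactly when each arm that is optimal for no group is pulled at a total rate of at least its largest stand-alone rate.

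For such an arm, order the groups that have it by their gaps $\Delta_1\le\dots\le\Delta_r$. Put $J_j=2/\Delta_j^2$ and $J_{r+1}=0$. The *serial rule* assigns to group $j$ the rate
$$q_j=\sum_{l=j}^r\frac{J_l-J_{l+1}}{l}.$$
Each pull is thus shared equally by the groups that need it. All other rates are zero.

**Proposition 4.** *The serial rule is enforceable with a known horizon. Every group with a suboptimal arm gains strictly. Total regret is at most twice the minimum, and the total utility gain is at least half the maximum.*

*Proof.* The rule is semialgebraic, and it is sufficient because $\sum_jq_j=J_1$. Since $q_j\le J_j/j$, the left side of (2) is zero, so Theorem 1 applies. Coverage gives $r\ge2$, so also $q_1<J_1$, and all gains are strict.

The minimum regret on the arm is $\Delta_1J_1=\sqrt{2J_1}$. The serial rule incurs at most
$$\sum_l(J_l-J_{l+1})\Delta_l\le\int_0^{J_1}\sqrt{2/J}\,dJ=2\sqrt{2J_1}.$$
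The maximum total gain on the arm is $\sum_{j\ge2}\Delta_jJ_j$, and each group $j\ge2$ gains at least $\Delta_jJ_j/2$. On an arm that is optimal for some group, the rule attains the maximum gain. ∎

## 4. The Self-Enforcing Nash Solution

With an open-ended horizon, the replacement cost $\Gamma^g$ gives way to the stand-alone cost $C^g$. Hidden actions and forged data then impose no restriction on efficient bargains.

**Theorem 5.** *With an open-ended horizon, an efficient rule $q$ is enforceable if and only if $c^g(q(\theta))\le C^g(\theta)$ for every group $g$ and almost every $\theta$.*

*In that case the equilibrium can be chosen with the following stronger property. For every deviation by $g$ that is consistent for $g$, almost every $\theta$ and every $\varepsilon>0$, the set*
$$\big\{s>0:\ R^g_T<(c^g(q(\theta))-\varepsilon)\log T\ \text{ at }T=\lceil\exp(e^s)\rceil\big\}$$
*has density zero in $(0,\infty)$.*

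The second statement says that a deviation fails to help at nearly all horizons on the $\log\log T$ scale, and not merely along a subsequence.

*Proof Sketch.* The groups post their assigned rewards to a public ledger. Each pooled estimate is later compared with much more accurate estimates, each of which omits one group. If the old estimate proves too inaccurate, sharing stops for the rest of a long term.

A term has about $2^n$ such audits. The threshold is set so that honest data fail each one with probability slightly below $2^{-n}$. If the real data give a variance $1+\varepsilon$ times the allowed one, then every forgery fails with probability at least about $2^{-n/(1+\varepsilon)}$, on average over $\theta$. A group can therefore shirk undetected during only a vanishing fraction of a term.

While it does not shirk, efficiency implies that it pays at least $c^g$. Once sharing has stopped, it pays at least $C^g$. The full proof is in Appendix C.

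**Corollary 6.** *With an open-ended horizon, there is an equilibrium that attains the maximum Nash welfare at every $\theta\in\Theta$.*

*Proof.* The individually rational allocations form a compact set. It is nonempty: since $D\subseteq\bigcup_gD^g$, it contains the allocation in which each group uses its stand-alone optimum. Maximize the Nash product on this set, and among the maximizers minimize total cost. The resulting allocations are efficient.

By the Tarski–Seidenberg theorem they form a semialgebraic correspondence in $\theta$. A semialgebraic correspondence with nonempty values has a semialgebraic selection (van den Dries 1998, Chapter 6). Apply Theorem 5 to that selection. ∎

The corollary needs neither uniqueness nor continuity of the Nash allocation. Baek and Farias assume both in the linear model, even with a planner.

## 5. Discussion and Conclusion

### 5.1. Scope of the Framework

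**Asymptotics.** Like the utility gains on which it is built, our notion of equilibrium ignores $o(\log T)$ regret. The audits in Theorem 5 accumulate on the scale $\log\log T$. The theorem establishes what is possible in the limit and is not a practical auditing schedule.

**Deviations.** We consider one self-interested deviator at a time. We do not claim sequential rationality, or protection from a group that lies to harm others.

### 5.2. Conclusion and Future Directions

Whether fair exploration needs a trusted planner depends on the horizon. With a deadline, a group can be charged at most its replacement cost. Without one, efficient bargains can charge it up to its stand-alone cost, which is all that the Nash solution requires.

Two questions remain. Without coverage, a group can misstate parameters that only it can measure, and we do not know which rules are then enforceable. It would also be useful to quantify the loss at moderate horizons.

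## References

Axelrod B, Garg S, Sharan V, Valiant G (2020) Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Baek J, Farias VF (2021) Fair exploration via axiomatic bargaining. arXiv:2106.02553.

Barnea I, Schlisselberg O, Mansour Y (2026) Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.

Blanchard M, Goyal V (2025) Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.

Bolton P, Harris C (1999) Strategic experimentation. *Econometrica* 67.

Chen Y, Zhu X, Kandasamy K (2023) Mechanism design for collaborative normal mean estimation. arXiv:2306.06351.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.

Hao B, Lattimore T, Szepesvári C (2020) Adaptive exploration in linear contextual bandit. *AISTATS*.

Heidhues P, Rady S, Strack P (2015) Strategic experimentation with private payoffs. *J. Econom. Theory* 159.

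Hörner J, Klein N, Rady S (2022) Overcoming free-riding in bandit games. *Rev. Econom. Stud.* 89.

Jung C, Kannan S, Lutz N (2020) Quantifying the burden of exploration and the unfairness of free riding. *SODA*.

Kechris AS (1995) *Classical Descriptive Set Theory* (Springer).

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Le Cam L, Schwartz L (1960) A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.

Littlechild SC, Owen G (1973) A simple expression for the Shapley value in a special case. *Management Sci.* 20.

Mirrlees JA (1999) The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econom. Stud.* 66.

Moulin H (1994) Serial cost-sharing of excludable public goods. *Rev. Econom. Stud.* 61.

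Radner R (1981) Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica* 49.

Rahman D (2012) But who will monitor the monitor? *Amer. Econom. Rev.* 102.

Rubinstein A, Yaari ME (1983) Repeated insurance contracts and moral hazard. *J. Econom. Theory* 30.

van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press).

## Appendix A. Proof Preliminaries

### A.1. Notation

The letters $c$ and $C$, without superscripts, denote positive constants that do not depend on time. For weights $w$, let $H(w)=\sum_iw_ix_ix_i^\top$. For $u\in\Theta$ and $i=(m,a)$, let $y_i$ be the optimal arm of $m$ at $u$ minus $a$, so that $\Delta_i(u)=\langle y_i,u\rangle$. The realized regret of the group $g$ under discussion is $\rho_T(\theta)=\sum_{i\in I^g}\Delta_i(\theta)N_i(T)$.

Rewards drawn for different purposes come from separate i.i.d. streams. A group performs its sampling tasks in a fixed order at the earliest suitable arrivals.

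The *fallback* runs UCB separately in each context, using only the rewards that it has drawn itself. At every $\theta\in\mathbb R^d$, its expected number of suboptimal pulls in $r$ calls is $O(1+\log r)$ (Lattimore and Szepesvári 2020, Theorem 8.1). In our protocols, the fallback's rewards affect neither the messages nor the times at which it is called.

### A.2. Commonly Used Lemmas

The first lemma converts an estimate $u$ into sampling rates.

**Lemma 7.** *Let $q$ be a rule. There are Borel sets $U_n\subseteq\Theta$ and Borel maps $w_n:U_n\to[1/n,4n]^I$ with the following properties.*

*(a) If $u\in U_n$ and $i$ is suboptimal at $u$, then $\Delta_i(u)\ge1/n$ and*
$$\|y_i\|^2_{H(w_n(u))^{-1}}\le\frac{\Delta_i(u)^2}{2(1+1/n)^2}.\tag{3}$$

*(b) Fix $\theta\in\Theta$. For large $n$, every $u$ with $\|u-\theta\|\le n^{-3}$ lies in $U_n$ and has the same optimal arms as $\theta$. Uniformly over these $u$, $w_n(u)_i\to q_i(\theta)$ for every suboptimal $i$.*

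*Proof.* Write $q$ as a limit of continuous maps, and approximate the $j$th within $1/j$ on the ball of radius $j$ by a bounded Lipschitz map. Taking positive parts and repeating terms gives $n$-Lipschitz maps $f_n:\mathbb R^d\to[0,n]^I$ that converge to $q$ on $\Theta$.

For $u\in\Theta$, set $w^0_i=n$ if $i$ is optimal at $u$, and $w^0_i=f_n(u)_i+1/n$ otherwise. Let $\kappa\ge1$ be the smallest factor for which $\kappa w^0$ satisfies (3). Let $U_n$ be the set on which $\kappa\le2$ and all positive gaps are at least $1/n$. Then $w_n=\kappa w^0$ satisfies (a).

On the ball in (b), $w^0_i\to q_i(\theta)$ uniformly for suboptimal $i$. It remains to show that $\kappa\to1$. Fix a suboptimal $i$, and take $v$ with $\langle y_i,v\rangle=-\Delta_i(\theta)$ and $\mathrm{KL}(w^0,v)\le1$.

Optimal pairs have weight $n$, so the projection of $v$ on the span of the optimal arms has norm $O(n^{-1/2})$. The remainder $v'$ satisfies $\langle x_i,v'\rangle=\Delta_i(\theta)+o(1)$. A multiple $(1+o(1))v'$ therefore lies in $D$, and $\mathrm{KL}(q,v')\ge1-o(1)$. Since $\mathrm{KL}(q,\cdot)^{1/2}$ is a seminorm and $w^0\ge(1-o(1))q$, we get $\mathrm{KL}(w^0,v)\ge1-o(1)$.

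The minimum of $\mathrm{KL}(w^0,v)$ subject to $\langle y_i,v\rangle=-\Delta_i(\theta)$ equals $\Delta_i(\theta)^2/(2\|y_i\|^2_{H(w^0)^{-1}})$. Hence $\kappa\to1$. ∎

In a *pilot of order $n$*, each group reports $n^7$ fresh rewards from each of its pairs. Let $u^{-h}$ be the least squares estimate that omits group $h$, which exists by coverage. Let $u=u^{-h_0}$ for a fixed group $h_0$. The pilot *succeeds* if the reports are complete, $u\in U_n$, and $\|u-u^{-h}\|\le n^{-3}/2$ for all $h$. It is *sound at $\theta$* if it fails or $\|u-\theta\|\le n^{-3}$.

**Lemma 8.** *If at most one group deviates, the pilot is sound at the true parameter with probability at least $1-Ce^{-cn}$. If no group deviates, $\theta\in\Theta$, and there are enough arrivals to complete it, it also succeeds with probability at least $1-Ce^{-cn}$.*

*Proof.* An estimate $u^{-h}$ computed from honest reports is Gaussian with mean $\theta$ and covariance $O(n^{-7})$. It is therefore within $n^{-3}/4$ of $\theta$ except with probability $Ce^{-cn}$. For the first claim take $h$ to be the deviator. For the second use every $h$ and Lemma 7(b). ∎

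For the last lemma, consider an experiment over $T$ periods whose data are of three kinds:

- a parameter-free random element, which includes all arrivals;
- all rewards of group $g$;
- some *disclosed* rewards of other groups.

Each reward is drawn from a pair determined by the earlier data. If $n_i$ counts these rewards from pair $i$, the log-likelihood ratio of $\theta$ to $\theta+v$ is $\mathrm{KL}(n,v)+M$, where
$$\mathbb E_\theta\exp\big(tM-t^2\,\mathrm{KL}(n,v)\big)=1\quad\text{for all }t.\tag{4}$$

**Lemma 9.** *Fix $\theta\in\Theta$ and a continuous function $b:D^g\to[0,1]$. Along a sequence $T\to\infty$, let $E_T$ be events determined by the data, on which the number of disclosed rewards is uniformly $o(\log T)$. Suppose that*
$$\mathbb E_{\theta+v}[\rho_T(\theta+v);E_T]\le T^{1-b(v)+o(1)}\quad\text{for each }v\in D^g.$$
*Let $\mathcal K$ be a compact set of allocations for $g$, each of which has $\mathrm{KL}(p,v)<b(v)$ for some $v\in D^g$. Let $p_T$ be the vector of $g$'s suboptimal pull counts divided by $\log T$. Then $\Pr_\theta(E_T,\ p_T\in\mathcal K)\to0$.*

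*Proof.* By scaling each $v$ slightly, we may assume that $\langle x_i,v\rangle>\Delta_i$ for some suboptimal $i\in I^g$. Compactness gives $\delta>0$ and finitely many such $v$ for which the sets $\{p:\mathrm{KL}(p,v)\le b(v)-3\delta\}$ cover $\mathcal K$. Fix one of them.

Let $F$ be the event that $E_T$ holds, $p_T\in\mathcal K$, $\mathrm{KL}(p_T,v)\le b(v)-3\delta$, and each context arrives at least half as often as expected. The last condition has probability tending to one, so it suffices to show $\Pr_\theta(F)\to0$.

On $F$, the group plays the $\theta$-optimal arms at all but $O(\log T)$ of its arrivals. One of these arms is strictly suboptimal at $\theta+v$. So $\rho_T(\theta+v)\ge cT$ on $F$, and $\Pr_{\theta+v}(F)\le T^{-b(v)+o(1)}$.

Since $v$ is orthogonal to $g$'s optimal arms, $\mathrm{KL}(n,v)\le(b(v)-2\delta)\log T$ on $F$ for large $T$. By (4) with $t=\delta/2$, we have $\Pr_\theta(F,\,M>\delta\log T)\le T^{-\delta^2/4}$. Therefore
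$$\Pr\nolimits_\theta(F)\le T^{b(v)-\delta}\Pr\nolimits_{\theta+v}(F)+T^{-\delta^2/4}\to0.\qquad∎$$

## Appendix B. Proof of Theorem 1

Throughout this appendix, $\ell=\log T$ and $T$ is large.

### B.1. Sufficiency

Let $n=\lceil\log\ell\rceil$ and $\beta=\sqrt{2|I|}\,n^{-3/2}$. The mechanism begins with three phases of $\lceil\ell^3\rceil$ periods each. A group with no task uses the fallback.

1. **Pilot.** Run a pilot of order $n$, with reports sent to the mediator. If it fails, the mediator says so and all groups use the fallback until $T$. Otherwise it announces $u$. Let $w=w_n(u)$.
2. **Exploration.** Each group draws $\lceil w_i\ell\rceil$ fresh rewards from each of its pairs. It tells the mediator that it *agrees* if it has finished and every sample mean is within $n^{-2}$ of $\langle x_i,u\rangle$.
3. **Audit.** With probability $1-|\mathcal G|\ell^{-2}$ there is no audit, and the mediator tells all groups to *commit* if all agreed. Otherwise it picks a uniformly random group $g$, without telling $g$. The other groups report $\lceil\ell^2\rceil$ fresh rewards from each of their pairs, which gives a least squares estimate $\hat\lambda$. If these reports are complete and $g$ agreed, the mediator tells $g$ alone to commit, with probability
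$$\min\{1,T^{\xi^2-1}\},\qquad \xi=\big(\mathrm{KL}(w^g,\hat\lambda-u)^{1/2}-2\beta\big)^+.$$

Commit messages are sent privately at the end of phase 3. A group told to commit plays the $u$-optimal arms until $T$. All other groups use the fallback. With probability tending to one, there are enough arrivals to complete any possible task.

**Implementation.** Let all groups be honest, and let the true parameter be $\lambda\in\mathbb R^d$. Condition on $u$ and put $v=\lambda-u$. The Gaussian tail bound and the triangle inequality give
$$\Pr(g\text{ agrees})\le\prod_{i\in I^g}T^{-w_i((|\langle x_i,v\rangle|-n^{-2})^+)^2/2}\le T^{-((\mathrm{KL}(w^g,v)^{1/2}-\beta)^+)^2}.\tag{5}$$
The same bound with $w$ in place of $w^g$ holds for the event that all groups agree.

Suppose some $u$-optimal arm is suboptimal at $\lambda$. Then $\langle y_i,v\rangle<-\Delta_i(u)$ for some $i$, so (3) and Cauchy–Schwarz give $\mathrm{KL}(w,v)^{1/2}\ge1+1/n\ge1+\beta$. All groups therefore agree with probability at most $1/T$.

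In an audit, $\hat\lambda$ is independent of $g$'s samples. Except with probability $Ce^{-c\ell^2/n^4}\le1/T$, it satisfies $|\langle x_i,\hat\lambda-\lambda\rangle|\le n^{-2}$ for all $i$. In that case $\xi\le(\mathrm{KL}(w^g,v)^{1/2}-\beta)^+$. By (5), an audited group commits with probability at most $2/T$.

Wrong commitments thus cause $O(1)$ expected suboptimal pulls, as do the audit tasks. Total regret is $O(n\ell)$, so the profile is consistent.

Now let $\lambda=\theta\in\Theta$. By Lemmas 7 and 8, with probability tending to one the pilot is sound and succeeds, and all groups agree and commit. So the fallback makes $o(\ell)$ suboptimal pulls in expectation. The pilot also uses $o(\ell)$ pulls. The number of pulls of a suboptimal pair in phase 2, divided by $\ell$, converges to $q_i(\theta)$ in $L^1$, because an unsound pilot contributes only $O(ne^{-cn})$. The profile implements $q$.

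**Deviations.** Fix $\theta\in\Theta$ and a deviation that is consistent for $g$. Consider a *reference game* in which there is no audit, and $g$ is told to commit exactly when the pilot succeeds and $g$ says that it agrees. This is an experiment as in Lemma 9, in which only the other groups' pilot rewards are disclosed.

Let $E_T$ be the event that there are enough arrivals and the pilot is sound at $\theta$. Then $\Pr_\theta(E_T)\to1$. Run the real game and the reference game on the same data. If $g$ receives the same messages in both, it takes the same actions. We bound the probability of this event, conditionally on data in $E_T$.

Under $\theta$, the probability is $1-o(1)$, since an audit is unlikely and the other groups are likely to agree.

Under $\theta+v$ with $v\in D^g$, the probability is at least $T^{b(v)-1-o(1)}$, where $b(v)=\min\{1,\mathrm{KL}(q^g,v)\}$. This is immediate if the pilot fails or $g$ does not agree. Otherwise $g$ is audited with probability $\ell^{-2}$, and then $\hat\lambda-u=v+O(n^{-2})$ with probability tending to one. Since $v$ is orthogonal to $g$'s optimal arms, Lemma 7(b) gives $\xi^2\to\mathrm{KL}(q^g,v)$, and the bound follows.

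Consistency in the real game now gives the hypothesis of Lemma 9 in the reference game. Apply the lemma with $\mathcal K=\{p:c^g(p)\le\Gamma^g(q)-\varepsilon\}$, and return to the real game under $\theta$. We obtain
$$\liminf_{T\to\infty}R^g_T/\log T\ge\Gamma^g(q(\theta))\quad\text{for every }\theta\in\Theta .$$
This proves sufficiency. ∎

### B.2. Necessity

The set on which $c^g>\Gamma^g$ is Borel, because $q$ is Borel and the condition is semialgebraic in $(\theta,q)$. Necessity therefore follows from the next result.

**Proposition 10.** *Let $\sigma$ be a consistent profile and $F\subseteq\Theta$ a Borel set of positive measure. Suppose that for each $\theta\in F$ the suboptimal pull counts of $g$, divided by $\log T$, converge in probability to $q^g(\theta)$, and that $c^g(q(\theta))>\Gamma^g(q(\theta))$. Then $g$ has a known-horizon deviation, consistent for $g$, with $r^g<c^g(q(\theta))$ on a subset of $F$ of positive measure.*

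*Proof.* By Lusin's theorem we may assume that $q^g$ is continuous on $F$. Choose $\theta_0\in F$ such that every neighborhood of $\theta_0$ meets $F$ in positive measure. Let $O$ and $S$ be $g$'s optimal and suboptimal pairs at $\theta_0$. Write $q=q^g(\theta_0)$ and $\mu_i=\langle x_i,\theta_0\rangle$, and let $p$ attain the minimum in (1).

Choose $\varepsilon\in(0,1/2)$ with $\sum_{j\in S}\Delta_j(p_j+2\varepsilon)<c^g(q)$, and put $s=\lceil\varepsilon\ell\rceil$. Let $\eta\in(0,\varepsilon)$ be small, as specified below.

**The deviation.** The group runs a copy of its honest strategy, which sees the true contexts and handles all messages. Suppose the copy requests the pair $i=(m,a)$.

- For the first $s$ requests of $i$, the group pulls $i$ and passes on the reward. Let $\hat\mu_i$ be the mean of these $s$ rewards. A *forged* reward for $i$ is a fresh draw from $\mathrm{Normal}(\hat\mu_i,1)$.
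- For later requests of $i\in S$, it plays the $\theta_0$-optimal arm and passes on a forged reward.
- For later requests of $i\in O$, it checks whether some $j\in S$ in context $m$ has had fewer than $\lceil(p_j+\varepsilon)\ell\rceil$ *test pulls*. If so, it makes a test pull of $j$, keeps the result, and passes on a forged reward for $i$. If not, it pulls $i$ and passes on the reward.

The group *aborts*, switching to the fallback for good, as soon as one of the following occurs.

(a) The copy has requested some $i\in S$ more than $(q_i+\eta)\ell$ times.

(b) For some $i$ and $r$, the sum of the first $r$ rewards passed on for $i$ differs from $r\mu_i$ by more than $\eta\max\{r,\ell\}$.

(c) The test pulls of some $j$ are complete, and their mean differs from $\mu_j$ by more than $\eta$.

Let $P'$ be the law of the game played by the copy and the other parties when (c) is ignored. This game is independent of the test rewards. Let $P$ be its law under honest play. Let $\tau$ be the first time that (a) or (b) occurs, capped at $T$.

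Up to $\tau$, the two laws differ only in the forged rewards. For each pair, these occupy at most $C\ell$ consecutive positions, starting at position $s+1$.

**The deviation is profitable.** Take $\theta\in F$ so close to $\theta_0$ that it has the same optimal arms and, for all $i\in I^g$,
$$|\langle x_i,\theta-\theta_0\rangle|\le\frac\eta2,\qquad q_i(\theta)\le q_i+\frac\eta2,\qquad \sum_{j\in S}\Delta_j(\theta)(p_j+2\varepsilon)<c^g(q(\theta)).$$
These $\theta$ form a set of positive measure.

Under $P_\theta$, event (a) has vanishing probability by assumption. Event (b) has probability at most $C\sum_re^{-\eta^2\max\{r,\ell\}/8}\to0$.

Up to $\tau$, the relative entropy of $P'_\theta$ with respect to $P_\theta$ is at most $C\ell\sum_i\mathbb E(\hat\mu_i-\langle x_i,\theta\rangle)^2=O(\ell/s)=O(1)$. Bounded relative entropy implies that events of vanishing $P_\theta$-probability have vanishing $P'_\theta$-probability. Event (c) also has vanishing probability.

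The group therefore aborts with probability $o(1)$, and $r^g\le\sum_{j\in S}\Delta_j(\theta)(p_j+2\varepsilon)<c^g(q(\theta))$.

**The deviation is consistent.** Fix $\lambda=\theta_0+v\in\mathbb R^d$, and write $v_i=\langle x_i,v\rangle$. If every pair in $O$ is optimal at $\lambda$, the regret is $O(\ell)$. Suppose not. It suffices to show that the abort time, capped at $T$, has expectation $T^{o(1)}$.

*Case 1: $|v_i|>2\eta$ for some $i\in O$.* Unless (a) occurs, the copy has requested $i$ at least $\ell^2$ times once its context has arrived $\ell^2+C\ell$ times. All rewards for $i$ after the first $C\ell$ are real and have mean $\mu_i+v_i$. So (b) occurs by then, except with probability $e^{-c\ell^2}$. The expected abort time is $O(\ell^2)$.

*Case 2: $|v_i|\le2\eta$ for all $i\in O$.* Put $\nu^2=\sum_{j\in S}v_j^2$. Some $j\in S$ has $v_j>\Delta_j-2\eta$, so $\nu\ge\min_{j\in S}\Delta_j/2$ for small $\eta$. The constants $C$ multiplying $\eta$ below depend on neither $\lambda$ nor $\eta$.

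Under honest play, until $\tau$, some context receives a $\lambda$-suboptimal arm at all but $O(\ell)$ of its arrivals. Wald's identity and the consistency of $\sigma$ give $\mathbb E_\lambda\tau\le T^{o(1)}$.

Let $f_i$ be the number of forged rewards $Z$ for pair $i$, let $W_i=\sum(Z-\mu_i)$ be their centered sum, and let $e_i=\hat\mu_i-\mu_i$. On $\{\tau>t\}$ we have $|W_i|\le C\eta\ell$ and $|e_i|\le\eta/\varepsilon\le1$. Also $f_i\le(q_i+\eta)\ell$ on $S$ and $f_i\le C\ell$ on $O$. Hence, at time $t$,
$$\log\frac{dP'_\lambda}{dP_\lambda}=\sum_{i:f_i>0}\Big(f_i\,\frac{v_i^2-e_i^2}{2}-W_i(v_i-e_i)\Big)\le\big(\mathrm{KL}(q,v)+C\eta\nu^2\big)\ell .$$
Summing $P'_\lambda(\tau>t)$ over $t$, and also using $\tau\le T$, gives
$$\mathbb E'_\lambda\tau\le T^{\min\{1,\mathrm{KL}(q,v)\}+C\eta\nu^2+o(1)}.\tag{6}$$
By the Gaussian tail bound, all tests pass with probability at most
$$T^{-\mathrm{KL}(p,v)-\varepsilon\nu^2/2+C\eta\nu^2}.\tag{7}$$

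Remove from $v$ its projection on the span of $\{x_i:i\in O\}$, which has norm at most $C\eta$. Scale the remainder by $1+C\eta$. This gives $v'\in D^g$ with $|\langle x_j,v'\rangle-v_j|\le C\eta\nu$ for $j\in S$. The constraint in (1) at $v'$ then gives
$$\mathrm{KL}(p,v)\ge\min\{1,\mathrm{KL}(q,v)\}-C\eta\nu^2 .$$
The product of (6) and (7) is therefore at most $T^{(C\eta-\varepsilon/2)\nu^2+o(1)}$. This tends to zero if $\eta$ is chosen with $C\eta<\varepsilon/2$.

Regard the test rewards as drawn in advance. If they fail, the group aborts by the time each of its contexts has arrived $C\ell$ times. By independence, the expected abort time is at most
$$O(\ell)+\Pr(\text{all tests pass})\,\mathbb E'_\lambda\tau=O(\ell).\qquad∎$$

### B.3. Proof of Corollary 3

We first compute the Nash solution at $(0,0,0,7,9)$. An efficient allocation gives $B$ a rate $z_j\in[0,2/49]$ on arm $j\le3$ and gives $A_j$ the rate $2/49-z_j$. All other rates are zero. The gain of $C$ is constant, so the Nash objective is, up to a constant,
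$$\sum_{j=1}^3\log z_j+\log\Big(\frac53-9\sum_{j=1}^3z_j\Big).$$
At the corner $z_j=2/49$, the gain of $B$ is $83/147$, which exceeds $9z_j=54/147$. All partial derivatives are therefore positive there. By concavity, the corner is the unique maximizer.

At this corner, (2) fails for $B$, since $54/49>1$. All these inequalities are strict, so the corresponding statements hold on a neighborhood.

Suppose an equilibrium attains the maximum Nash welfare at some $\theta$ in this neighborhood. Its expected suboptimal pull rates are then bounded. Each of their limit points is sufficient and gives every group at least its utility gain, so it equals the corner allocation $q(\theta)$. In particular, only $B$ makes a non-negligible number of suboptimal pulls.

Apply Lemma 9 with all groups merged and $b\equiv1$. For any $\varepsilon>0$, the realized total pull rate of each arm $j\le3$ is at least its corner value minus $\varepsilon$, with probability tending to one. Since its mean tends to the corner value, it converges in probability.

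If this happened on a set of $\theta$ of positive measure, Proposition 10 would give $B$ a profitable deviation. ∎

## Appendix C. Proof of Theorem 5

### C.1. The Protocol

*Stage* $k$ ends at period $T_k=\lfloor e^k\rfloor$. For $n\ge1$, define
$$k_{n,j}=\lceil\exp(2^n+j/n)\rceil\quad(0\le j\le n2^n),\qquad L_n=k_{n,0},\qquad z_n^2=2n\log2+2\sqrt n .$$
*Term* $n$ consists of the stages $L_n<k\le L_{n+1}$. Its *checkpoints* are the stages $k_{n,j}$ with $j\ge1$. For a checkpoint $k=k_{n,j}$, let $k^+=k_{n,j+n^2}$ if this lies in the term. Then $k^+\ge e^nk/2$.

The ledger holds one public list of rewards for each pair. Lists are never erased. At the end of each stage, a group posts the rewards it drew for its tasks, and nothing else. A malformed message counts as empty.

1. **Opening.** A public pilot of order $n$ is run in stage $L_n$. If it succeeds, term $n$ opens with estimate $u$ and rates $w=w_n(u)$. Otherwise the term is closed. Steps 2–4 apply only while the term is open, and a closed term stays closed.
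2. **Exploration.** In stage $k$, each group extends each of its lists to length at least $\lceil w_ik\rceil$. If a list is too short at the end of the stage, the term closes. Otherwise let $\hat\theta_k$ be the least squares estimate from the first $\lceil w_ik\rceil$ entries of each list.
3. **Audit.** At the end of stage $k^+$, let $\bar\theta^{-h}$ be the least squares estimate from the first $\lceil k^+/n\rceil$ entries of each list not owned by $h$. Put $s_{i,k}=\Delta_i(u)/\sqrt{2k}$. The term closes if, for some group $h$ and some pair $i$ suboptimal at $u$,
$$|\langle y_i,\hat\theta_k-\bar\theta^{-h}\rangle|>(z_n+1)s_{i,k}.$$
4. **Certificate.** Stage $k$ is *certified* if the term is still open at its end and $\langle y_i,\hat\theta_k\rangle\ge\Delta_i(u)/(1+1/n)$ for every pair $i$ suboptimal at $u$.

A group with no task in stage $k+1$ plays the arms that are optimal at the estimate $u$ used in stage $k$, provided stage $k$ was certified. Otherwise it uses the fallback.

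We record two facts that hold whenever all groups other than $g$ are honest.

First, define $\bar\theta^{-g}$ from the underlying streams, whether or not the entries are ever posted. Its covariance is $O(ne^{-n}/k)$, while $s_{i,k}^2\ge1/(2n^2k)$. A union bound shows that
$$|\langle y_i,\bar\theta^{-g}-\theta\rangle|\le s_{i,k}\quad\text{for all audits of term }n\text{ and all pairs }i\text{ suboptimal at }u,\tag{8}$$
except with probability $Cn2^n\exp(-ce^n/n^3)$. These constants do not depend on $\theta$.

Second, in stage $k$ of term $n$, an honest list has length at most $4nk+1$. Suppose the pilots of orders $n-1$ and $n$ are sound at $\theta\in\Theta$. Lemma 7(b) and $nL_{n-1}=o(L_n)$ then give, for each honest pair $i$ that is suboptimal at $\theta$,
$$\text{length of list }i\ \le\ (q_i(\theta)+o(1))k.\tag{9}$$
All pilots so far use $O(n^8)=o(k)$ rewards.

### C.2. The Protocol Implements the Rule

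Let all groups be honest. Then $u$ is independent of the list streams. Given $u$, the error $\langle y_i,\hat\theta_k-\theta\rangle$, computed from those streams, is a centered Gaussian. By (3), its standard deviation is at most $s_{i,k}/(1+1/n)$.

Take any $\theta\in\mathbb R^d$. If some $u$-optimal arm is suboptimal at $\theta$, then $\langle y_i,\theta\rangle<0$ for some $i$. A certificate then requires an error of $\sqrt{2k}$ standard deviations, which has probability at most $e^{-k}/\sqrt k$. Stage $k+1$ has at most $e^{k+1}$ periods. So wrong certificates cause $O(\sqrt k)$ expected suboptimal pulls through stage $k$. Tasks cause $O(nk)$ and the fallback $O(k)$. The profile is therefore consistent.

Now take $\theta\in\Theta$. With probability tending to one, every stage of term $n$ is certified, because each way of failing has vanishing probability:

- The pilot fails or is unsound with probability at most $Ce^{-cn}$, given enough arrivals.
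- Some stage has too few arrivals for its tasks with probability at most $\sum_{k\ge L_n}C\exp(-ce^k)$.
- If (8) holds for every group, a failed audit requires an error above $z_ns_{i,k}$ at some checkpoint. This has probability at most $Cn2^ne^{-z_n^2/2}=Cne^{-\sqrt n}$.
- After a sound pilot, the inequality in step 4 has a margin of at least $c/n$. It fails in some stage with probability at most $\sum_{k>L_n}Ce^{-ck/n^2}$.

Let $T$ lie in stage $k$ of term $n$. With probability tending to one, the fallback has not been used since stage $L_{n-1}+1=o(k)$. Its expected number of suboptimal pulls is therefore $o(k)$.

For suboptimal $i$, the length of list $i$ divided by $k$ tends to $q_i(\theta)$ in probability, by step 2 and (9). It also converges in $L^1$, since unsound pilots contribute only $O(ne^{-cn})$. The protocol thus implements $q$.

### C.3. Shirking Is Rare

Fix a deviation by $g$. Let $\mathcal F_k$ be generated by all arrivals, $g$'s random seed, $g$'s actual rewards through stage $k$, and the other groups' posted rewards through stage $k$. These data determine all messages and all of $g$'s actions so far. They form an experiment of the kind described before Lemma 9.

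Let $n_i(k)$ count these real rewards from pair $i$, and put $V_k=\mathrm{Id}+\sum_in_i(k)x_ix_i^\top$. Entries that $g$ has forged do not contribute to $V_k$.

Fix $\varepsilon>0$. We give a checkpoint $k$ the following labels, where $i$ ranges over pairs suboptimal at $u$.

- It is *live* if the term is open at the end of stage $k$.
- It is *$\varepsilon$-short* if it is live and $\|y_i\|^2_{V_k^{-1}}>(1+\varepsilon)s_{i,k}^2$ for some $i$.
- It is *wrong* if it is live and $|\langle y_i,\hat\theta_k-\theta\rangle|>(z_n+2)s_{i,k}$ for some $i$.

**Lemma 11.** *For almost every $\theta$ and every $\varepsilon>0$, the expected fraction of checkpoints in term $n$ that are $\varepsilon$-short tends to zero.*

*Proof.* Draw $\theta$ from $\mathrm{Normal}(0,\mathrm{Id})$. Given $\mathcal F_k$, it is Gaussian with covariance $V_k^{-1}$. The quantities $u$ and $\hat\theta_k$, and the event that $k$ is short, are $\mathcal F_k$-measurable.

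Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. So, with $Z$ standard normal, on the event that $k$ is short,
$$\Pr(k\text{ is wrong}\mid\mathcal F_k)\ge\pi_n:=\Pr\Big(|Z|>\frac{z_n+2}{\sqrt{1+\varepsilon}}\Big)=2^{-n/(1+\varepsilon)+o(n)}.$$
This holds whatever $g$ has reported.

Suppose (8) holds and $k$ is wrong. If $k^+$ lies in the term, the audit with $h=g$ closes the term by stage $k^+$. If it does not, fewer than $n^2$ checkpoints follow $k$. In either case, the term has at most $n^2$ wrong checkpoints. Allowing for the failure of (8), the expected number of wrong checkpoints is at most $n^2+1$ for large $n$.

The expected fraction of short checkpoints is therefore at most
$$\frac{n^2+1}{n2^n\pi_n}=2^{-n\varepsilon/(1+\varepsilon)+o(n)},$$
which is summable in $n$. By Tonelli's theorem, the same fractions under $\Pr_\theta$ are summable for almost every $\theta$. Intersect these sets of $\theta$ over rational $\varepsilon>0$. ∎

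### C.4. No Deviation Is Profitable

Let the deviation be consistent for $g$. Fix $\theta\in\Theta$ at which Lemma 11 holds and $c^g(q)\le C^g$, where $q=q(\theta)$. Fix $\alpha>0$. Call a checkpoint $k$ *cheap* if $\rho_{T_k}(\theta)<(c^g(q)-\alpha)k$. We show that the expected fraction of cheap checkpoints in term $n$ tends to zero.

**Live checkpoints.** Define
$$\psi(\eta)=\min\{c^g(p):\ p\text{ is sufficient and }p_i\le q_i+\eta\text{ for all }i\notin I^g\}.$$
Efficiency gives $\psi(0)=c^g(q)$, and compactness gives $\psi(\eta)\to\psi(0)$ as $\eta\downarrow0$.

Suppose $k$ is live and not $\varepsilon$-short, and the pilots of orders $n-1$ and $n$ are sound. For large $n$, the optimal arms at $u$ and at $\theta$ coincide. Take $v\in D$ and a suboptimal $i$ with $\langle x_i,v\rangle\ge\Delta_i(\theta)$. Then $|\langle y_i,v\rangle|\ge\Delta_i(\theta)$, so Cauchy–Schwarz gives
$$\|v\|_{V_k}^2\ge\frac{\Delta_i(\theta)^2}{(1+\varepsilon)s_{i,k}^2}\ge\frac{2k}{1+2\varepsilon}.$$

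The arms span $\mathbb R^d$, so $\mathrm{Id}\preceq C\sum_jx_jx_j^\top$. It follows that the allocation
$$p_j=(1+2\varepsilon)\,\frac{n_j(k)+C}{k}\qquad(j\text{ suboptimal})$$
is sufficient. By (9), $p_j\le q_j+C\varepsilon$ for $j\notin I^g$ and large $n$. Therefore
$$\frac{\rho_{T_k}(\theta)}{k}\ge\frac{\psi(C\varepsilon)}{1+2\varepsilon}-o(1).$$
For small enough $\varepsilon$, such a checkpoint is not cheap. By Lemmas 8 and 11, the expected fraction of checkpoints that are both live and cheap tends to zero.

**Checkpoints after closure.** Call $k=k_{n,j}$ *dark* if $j\ge n^2$ and the term was closed by the end of stage $k_{n,j-n^2}$. At most $n^2$ checkpoints of a term are neither live nor dark.

At a dark checkpoint, the other groups have posted only $O(ne^{-n}k+n^8)=o(k)$ rewards in total. Apply Lemma 9 along the sequence of all checkpoints, with $E_{T_k}=\{k\text{ is dark}\}$, $b\equiv1$ and $\mathcal K=\{p:c^g(p)\le C^g-\alpha/2\}$. Its hypothesis holds by consistency. Since $c^g(q)\le C^g$, the probability that $k$ is both dark and cheap tends to zero.

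**Conclusion.** The expected fraction of cheap checkpoints in term $n$ tends to zero. By Markov's inequality, all but a vanishing fraction of its checkpoints are cheap with probability at most $\alpha$. At each of these,
$$R^g_{T_k}\ge(1-\alpha)(c^g(q)-\alpha)k .$$

Regret is nondecreasing in $T$, and consecutive checkpoints have ratio $1+o(1)$. The bound thus extends, up to a factor $1-o(1)$, to every horizon before the next checkpoint. On the scale $s=\log\log T$, the checkpoints of term $n$ divide $[2^n,2^{n+1}]$ into asymptotically equal intervals. Since $\alpha$ is arbitrary, the density statement of the theorem follows. In particular $r^g\ge c^g(q)$, so the protocol is an equilibrium.

### C.5. Necessity of Individual Rationality

A group $g$ can ignore all messages and run the protocol by itself. It replaces $\mathbb R^d$ by the span of its own arms, takes $u$ to be the least squares estimate from its own pilot rewards, and omits the cross-checks and audits. As its rule it uses a semialgebraic selection of the minimizers that define $C^g$.

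The argument of Section C.2 applies to this strategy. It is consistent and has $r^g=C^g(\theta)$ at every $\theta\in\Theta$. An enforceable rule must therefore satisfy $c^g(q(\theta))\le C^g(\theta)$ almost everywhere. ∎
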